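# Coarse Graining with Memory: One Grid Point Determines Almost Every Kuramoto–Sivashinsky Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

History-aware closure models infer unresolved scales from the recent past of a coarse-grid signal. Wang et al. argued that this task is ill-posed for partial differential equations, because infinitely many states share every coarse history. We ask how much a short coarse history determines for their first benchmark, the Kuramoto–Sivashinsky equation.

We prove that, for every domain length and almost every initial state, the signal at **one fixed point** over an arbitrarily short time interval determines the solution among all mean-zero solutions. Neither the equation nor the sensor is perturbed, and no solution is assumed to lie on the attractor. Locally, the current state is a Lipschitz function of the signal. With $m$ time samples, the best possible error in recovering the state or forecasting the signal is $\exp(-\Theta(m^4))$. For irrational parameters and sufficiently fine uniform grids, we also classify all exceptions: exactly one coarse history is ambiguous, namely zero.

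## 1 Introduction

Chaotic fields are rarely recorded at full resolution. A coarse simulation keeps their values on a grid, and a *closure model* must supply the effect of the missing scales. One snapshot cannot determine this effect, since infinitely many fields agree on a finite grid. History-aware closures therefore also use the recent past.

Wang et al. [1] argue that memory does not remove the ambiguity in infinite dimensions. Their Theorem C.1(ii) asserts, under technical assumptions, that every state shares its grid history on $[0,\tau)$ with infinitely many others. Their illustration is the heat equation, where a mode that vanishes on the grid stays hidden forever. In a nonlinear flow, however, such a mode interacts with the rest of the solution. Does it stay hidden?

Existing theory does not settle this. Delay embedding theorems [2–5] concern finite-dimensional sets and generic observables. Versions with a fixed observable perturb the dynamics [6]. Point observability and delay closures for the heat equation [7, 8] use its eigenfunction expansion. Recent nonlinear theories of finite memory take a form of observability as a hypothesis [9, 10]. Numerically, sparse sensor histories reconstruct Kuramoto–Sivashinsky (KS) flows well [11].

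The closest results are due to Foias and Kukavica [12] and to Kukavica and Robinson [13]. The first shows that four suitably placed nodes determine KS solutions asymptotically as $t\to\infty$. The second distinguishes states on the attractor by finitely many measurements at four points. Neither excludes two different solutions that have identical readings and converge to each other, which is precisely the ambiguity in the heat equation example.

**Our Approach:** We work in the whole phase space. We show that a rapidly decaying difference of solutions must spend some time close to a single Fourier mode. The background flow $u$ shifts the phase of the $k$-th mode by $u/(8k^3)$, so this mode cannot keep a node at a sensor where $u$ is changing. We then use such modes as probes, to show that two solutions with the same signal generically have the same spatial derivatives at the sensor.

| Result | Observation | States compared | Conclusion |
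|---|---|---|---|
| [3, 4] | generic functional | both on the attractor | equality |
| [12] | four points, all large times | arbitrary | convergence |
| [13] | four points, finitely many times | both on the attractor | equality |
| **Theorems 2.1, 2.3** | **one point, any time window** | **one generic, one arbitrary** | **equality, stability, sharp rate** |
| **Theorem 2.5** | **fine uniform grid, any time window** | **arbitrary (irrational parameter)** | **complete classification** |

## 2 Results

We first fix the setting. We then treat continuous histories, finitely many samples, and uniform grids.

### 2.1 Background

After rescaling, the KS equation with length $L$ and viscosity $\nu$ becomes
$$
u_t=\mathcal Au:=-u_{xxxx}-au_{xx}-uu_x,\qquad x\in\mathbb T=\mathbb R/2\pi\mathbb Z, \tag{1}
$$
where $a=L^2/(4\pi^2\nu)>0$. The experiment in [1] has $a=900$. The phase space $\mathcal H$ consists of the real mean-zero functions in $H^2(\mathbb T)$, and $S(t)$ is the semigroup. All solutions below have mean zero.

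**Coarse histories.** As in [1, Appendix C], the filter records the values on a finite grid. By translation invariance, we may assume that the grid contains $x=0$.

**Almost every state.** A subset of $\mathcal H$ is *negligible* if it is meagre and is null for every nondegenerate Gaussian measure on $\mathcal H$.

### 2.2 Closure from a Single Grid Point

**Theorem 2.1** (Uniqueness from One Point). *For every $a>0$ there is a negligible set $\mathcal E\subset\mathcal H$ with the following property. Let $u=S(t)u_0$ with $u_0\notin\mathcal E$, and let $I\subset(0,\infty)$ be any nonempty open interval.*

*(i) If $\tilde u$ solves (1) on $I$ and $\tilde u(0,t)=u(0,t)$ on $I$, then $\tilde u=u$ on $\mathbb T\times I$. If moreover $\tilde u=S(t)\tilde u_0$, then $\tilde u_0=u_0$.*

*(ii) A solution of the linearization of (1) along $u$ that vanishes on $\{0\}\times I$ vanishes on $\mathbb T\times I$.*

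**Remark 2.2.** Thus, for KS, the conclusion of [1, Theorem C.1(ii)] fails at almost every state, on every grid. We neither use nor verify the hypotheses made in [1]. An exceptional set is necessary, since all odd solutions vanish at $x=0$.

### 2.3 Closure with Finite Memory

**Theorem 2.3** (Stability and Sharp Memory Rate). *Let $u_0\notin\mathcal E$ and $0\le\tau_0<\tau$.*

*(i) Given $R>0$ and $r\in\mathbb N$, there are $\rho,c,C>0$ such that, for every $m\ge1$,*
$$
\|u'(\tau)-u''(\tau)\|_{C^r}\le C\max_{1\le i\le m}|u'(0,s_i)-u''(0,s_i)|+Ce^{-cm^4}\|u_0'-u_0''\|_{\mathcal H}.
$$
*Here $s_i=\tau_0+i(\tau-\tau_0)/m$, and $u',u''$ are any solutions with $\|u_0'-u_0\|_{\mathcal H}\le\rho$ and $\|u_0''\|_{\mathcal H}\le R$.*

*(ii) Fix a finite grid and a sufficiently small $\rho>0$. There are $c,C>0$ with the following property. For any $m\ge1$ times in $[0,\tau]$, there are two solutions $u^\pm$, starting within distance $\rho$ of $u_0$, that agree on the grid at these times and satisfy*
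$$
\|u^+(\tau)-u^-(\tau)\|_{\mathcal H}\ge ce^{-Cm^4},\qquad \max_{\tau\le t\le2\tau}|u^+(0,t)-u^-(0,t)|\ge ce^{-Cm^4}.
$$

**Remark 2.4.** Take $r=4$ and let $m\to\infty$ in (i). Near $u_0$, the tendency $\mathcal Au(\tau)$, and hence the exact closure term, is then a Lipschitz function of the history at one point. With $m$ samples, choosing any consistent solution that starts in the $\rho$-ball gives a state estimate and a forecast with error $Ce^{-cm^4}$. By (ii), no model improves the exponent $4$, even using the whole grid.

### 2.4 All States on a Uniform Grid

Let $x_j=2\pi j/n$. The states that are odd about every $x_j$ form the invariant subspace
$$\mathcal Z_n=\overline{\operatorname{span}}\{\sin kx:\ n\text{ divides }2k\}.$$
Their grid history is zero.

**Theorem 2.5** (Classification of Ambiguous Histories). *Let $a>0$ be irrational. There is $n_0(a)$ such that, for $n\ge n_0(a)$, two distinct initial states have the same grid values on a nonempty open time interval if and only if both belong to $\mathcal Z_n$.*

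**Remark 2.6.** Without the term $uu_x$, one could add any element of $\mathcal Z_n$ to any state without changing its grid history. The nonlinearity removes every ambiguity except the one forced by symmetry.

## 3 Discussions

For KS, infinite dimensionality does not make history-aware closure ill-posed. Finitely many samples do leave an ambiguity, as [1, Theorem C.4] observes. Theorem 2.3 shows that its effect on the present state decays faster than exponentially in the number of samples.

**Scope and Limitations.** A negligible set may contain the attractor. Theorems 2.1 and 2.3 therefore describe trajectories from random initial fields, and make no claim about samples from an invariant measure. Theorem 2.5 covers all states, but it needs a fine grid and excludes rational $a$, including $a=900$. The stability constant comes from compactness and may be very large. We make no claim about the cost of training a closure.

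**Future Work.** Our proof uses point values and the large spectral gaps of a fourth-order equation in one dimension. Spectral filters and the Navier–Stokes equations are not covered.

## 4 Methods

**Frequency plateaus.** The median frequency of a difference of solutions cannot increase while it is large. This is the cone property from inertial manifold theory [14]. Since $\sum k^{-2}<\infty$, a frequency that stays large must remain at some value $k$ for a time $k^{-2}$. The spectral gap is of order $k^3$, so this time suffices for a single mode to dominate. The argument parallels the central index method for power series [15]. Nearly Fourier-shaped fast Lyapunov vectors were observed numerically in [16].

**Probing hidden pairs.** Suppose that a non-negligible set of solutions have partners with the same signal. A dimension count lets us vary such a pair in a high-frequency direction. A WKB expansion of the variation gives a further identity between the partners, which can be varied in turn. After six rounds, their first three spatial derivatives agree at the sensor, and analyticity makes them equal. The use of nonlinear interactions to gain information in an inverse problem is familiar from [17].

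**Decaying solutions.** On a fine uniform grid, the phase shift forces any two solutions with the same history to decay. We then use asymptotics of Foias–Saut type [18] and compute one quadratic interaction.

# Supplementary Information

- Appendix A fixes notation and standard facts.
- Appendix B develops frequency plateaus.
- Appendices C, D and E prove Theorems 2.1, 2.3 and 2.5.

## A Notations and Auxiliary Results

Write $\mathcal L=\partial_x^4+a\partial_x^2$, with eigenvalues $\lambda_k=k^4-ak^2$. Let $P_k$ project onto the modes $1\le|l|\le k$, and put $Q_k=1-P_k$. Dots denote time derivatives, and $\langle\cdot\rangle$ is the spatial mean. An unmarked norm is the Wiener norm $\|z\|=\sum_l|\hat z_l|$.

To treat both parts of Theorem 2.1 together, we allow values in a commutative algebra $\mathbb A$. It is either $\mathbb R$ or
$$
\{\alpha+\xi\beta:\alpha,\beta\in\mathbb R\},\qquad \xi^2=\epsilon\xi,\qquad \epsilon\in\{0,1\},
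$$
with the submultiplicative norm $|\alpha|+|\beta|$. Put $(\alpha+\xi\beta)^\flat=\beta$. In the complexification, $\operatorname{Re}$ and $\operatorname{Im}$ refer to $i$ only.

For $\epsilon=1$, the function $u+\xi w$ solves (1) exactly when $u$ and $u+w$ do. For $\epsilon=0$, it solves (1) exactly when $u$ does and $w$ solves the linearization along $u$.

Differences of solutions, and linearized solutions, satisfy
$$
z_t+\mathcal Lz+(vz)_x=0. \tag{2}
$$
Here $v$ is the average of the two solutions, or the base solution, respectively.

We use the following standard facts [19, 20].

- **Well-posedness and dissipation.** $S(t)$ is globally defined and smooth. It is Lipschitz on bounded sets, uniformly for bounded $t$. Also $\limsup_{t\to\infty}\|S(t)u_0\|_{C^r}\le C_r(a)$ for every $r$.
- **Analyticity.** After the initial time, solutions of (1) and of its linearization are analytic in $x$, and analytic in $t$ with values in every Sobolev space.
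- **Smoothing.** On compact time intervals after the initial time, bounded data in $\mathcal H$ give solutions bounded in $C^\infty$, and weakly convergent data give solutions convergent in $C^\infty$. For (2) with $v$ bounded in $C^\infty$, data bounded in $L^2$ give such $C^\infty$ bounds.

**Lemma A.1** (Slicing). *Let $A\subset\mathcal H$ be a Souslin set and $E$ a subspace of finite dimension $p\geq1$. Suppose that, for all $p$-dimensional $E'$ near $E$ and all $y\in\mathcal H$, the slice $A\cap(y+E')$ is a Lipschitz image of a bounded subset of $\mathbb R^{p-1}$. Then $A$ is negligible.*

*Proof.* The closure of each slice is Lebesgue null, so the slice is also nowhere dense. Souslin sets have the Baire property and are universally measurable [21]. By the Kuratowski–Ulam theorem, $A$ is meagre.

Given a nondegenerate Gaussian measure, choose $E'$ inside its Cameron–Martin space, which is dense. The conditional measures on translates of $E'$ are absolutely continuous [22]. Hence $A$ is null. ∎

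## B Formal Introduction of Frequency Plateaus

### B.1 A Monotone Frequency

**Lemma B.1.** *Suppose $\sum_l(1+|l|)|\hat v_l(t)|\le M$. There is $K_0(a,M)$ such that, for every solution of (2) with nonzero initial value in $H^2$,*
$$
N(t)=\min\{k\ge K_0:\ \|Q_kz(t)\|<\|P_kz(t)\|\}
$$
*is finite and non-increasing. In particular, $z(t)$ is never zero. For $s\le t$,*
$$
\|z(t)\|\ge\tfrac12e^{-(\lambda_k+2Mk)(t-s)}\|z(s)\|\qquad\text{if }N(s)\le k, \tag{3}
$$
$$
\|z(t)\|\le2e^{-(\lambda_k-2Mk)(t-s)}\|z(s)\|\qquad\text{if }N(t)\ge k>K_0. \tag{4}
$$

*Proof.* For almost every $t$,
$$
\Big|\frac d{dt}|\hat z_l|+\lambda_l|\hat z_l|\Big|\le|l|\,|\widehat{(vz)}_l|,\qquad \sum_l|l|\,|\widehat{(vz)}_l|\le M\sum_l|l|\,|\hat z_l|.
$$
The last sum is locally bounded in time, so the first inequality may be summed in integrated form.

Choose $K_0$ so that, for $k\ge K_0$ and $1\le l\le k<l'$, we have $\lambda_l\le\lambda_k$ and
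$$\lambda_k+Mk\le\lambda_{k+1}-M(k+1)\le\lambda_{l'}-Ml'.$$
With $\alpha_k=\|P_kz\|$ and $\beta_k=\|Q_kz\|$, we obtain
$$
\frac d{dt}(\alpha_k-\beta_k)\ge-(\lambda_k+Mk)(\alpha_k-\beta_k).
$$
Thus the inequality $\beta_k<\alpha_k$ persists, which proves the first claim.

While $N\le k$, we have $\dot\alpha_k\ge-\lambda_k\alpha_k-Mk\|z\|$ and $\|z\|\le2\alpha_k$. This gives (3).

While $N\ge k>K_0$, we have $\dot\beta_{k-1}\le-(\lambda_k-Mk)\beta_{k-1}+Mk\alpha_{k-1}$ and $\alpha_{k-1}\le\beta_{k-1}$. This gives (4). ∎

Enlarging $K_0$ only replaces $N$ by $\max(N,K_0)$. A *plateau of level $k$* is a compact interval of length at least $k^{-2}$ on which $N\equiv k$. Its *core* is obtained by removing an interval of length $k^{-2}/4$ at each end.

### B.2 The Shape of a Solution on a Plateau

Let $J$ be a compact interval, and let $v$ range over a bounded set of mean-zero functions in $C^\infty(\mathbb T\times J;\mathbb A)$. Constants in the rest of Appendix B are uniform over this set.

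Put $\zeta=ik$. We seek a formal solution
$$
W=\exp(\zeta x-\lambda_kt+\Theta),\qquad \Theta=\sum_{r\ge2}\theta_r(x,t)\zeta^{-r},
$$
with periodic $\mathbb A$-valued coefficients. Write $\psi=\Theta_x$, $\psi_r=\partial_x\theta_r$ and $\sigma_l=W^{-1}\partial_x^lW$. Then
$$
\begin{aligned}
\sigma_1&=\zeta+\psi,\qquad \sigma_2=\zeta^2+2\zeta\psi+\psi_x+\psi^2,\\
\sigma_3&=\zeta^3+3\zeta^2\psi+3\zeta(\psi_x+\psi^2)+\psi_{xx}+3\psi\psi_x+\psi^3,
\end{aligned} \tag{5}
$$
and $\sigma_4=(\partial_x+\sigma_1)\sigma_3$. Equation (2) becomes
$$
\dot\Theta+(\sigma_4-\zeta^4)+a(\sigma_2-\zeta^2)+v\sigma_1+v_x=0.
$$

The coefficient of $\zeta^{3-r}$ gives $4\psi_r+\dot\theta_{r-3}=G_r$, where $\theta_r=0$ for $r<2$. Here $G_r$ is a polynomial in $v,\psi_2,\dots,\psi_{r-1}$ and their $x$-derivatives. For $r\ge5$, we fix the mean of $\theta_{r-3}$ by $\langle\dot\theta_{r-3}\rangle=\langle G_r\rangle$, starting from zero at the left endpoint of $J$. This makes $\psi_r$ mean-zero, so the recursion continues indefinitely.

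The first four equations are
$$
\begin{gathered}
4\psi_2+v=0,\qquad 4\psi_3+6\psi_{2,x}+v_x=0,\qquad 4\psi_4+6\psi_{3,x}+4\psi_{2,xx}+2a\psi_2=0,\\
\dot\theta_2+4\psi_5+6\psi_{4,x}+4\psi_{3,xx}+\psi_{2,xxx}+a(2\psi_3+\psi_{2,x})+6\psi_2^2+v\psi_2=0.
\end{gathered}
$$
They give
$$
\psi_2=-\frac v4,\quad \psi_3=\frac{v_x}8,\quad \psi_4=\frac{v_{xx}}{16}+\frac{av}8,\quad 4\psi_5=-\dot\theta_2-\frac58v_{xxx}-\frac34av_x-\frac18v^2. \tag{6}
$$

The nonlinear terms of $G_6$ are multiples of $vv_x$, so $\langle G_6\rangle=0$. Consequently,
$$
\theta_3=\frac v8,\qquad \operatorname{Re}\Theta=O(k^{-2}),\qquad \operatorname{Im}\Theta=\frac v{8k^3}+O(k^{-5}). \tag{7}
$$
If $v$ solves (1), then also
$$
4\dot\theta_2=v_{xxx}+av_x+\tfrac12v^2-\langle v^2\rangle. \tag{8}
$$
Indeed, by (6), both sides have $x$-derivative $-v_t$ and mean $-\langle v^2\rangle/2$.

From now on, $\Theta$ is truncated at a large fixed order $r_0$. Then $W$ solves (2) with residual $O(k^{2-r_0})W$. This factor and the remainders in (7) keep their order under differentiation.

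**Lemma B.2.** *There is $K_1$ with the following property. For every plateau in $J$ of level $k\ge K_1$, there is a nonzero $c\in\mathbb A\otimes\mathbb C$ such that*
$$
e^{\lambda_kt}z=\operatorname{Re}\big(ce^{ikx+\Theta}\big)+O(k^{-20}|c|)\qquad\text{in }C^5(\mathbb T\times\text{core}).
$$

*Proof.* *Step 1: A short interval.* Let $s$ lie in the core, and let $I_0$ be the interval of length $k^{-2}/2$ centered at $s$. Normalize $\|e^{\lambda_ks}z(s)\|=1$. By (3) and (4), $\|e^{\lambda_kt}z\|\le C$ on $I_0$.

Since $\Theta=O(k^{-2})$, we can choose $c=O(1)$ so that the modes $\pm k$ of
$$\eta=e^{\lambda_kt}z-\operatorname{Re}(ce^{ikx+\Theta})$$
vanish at time $s$. The error satisfies
$$
\eta_t+(\mathcal L-\lambda_k)\eta+(v\eta)_x=F,\qquad \|F\|\le Ck^{2-r_0}.
$$

For large $k$ and $|l|\ne k$, we have $|\lambda_l-\lambda_k|\ge2k^3$. For $|l|\ge2k$, we have $\lambda_l-\lambda_k\ge l^4/2$. Hence
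$$
\sup_{|l|\ne k}|l|e^{-|\lambda_l-\lambda_k|t}\le C(k+t^{-1/4})e^{-k^3t},
$$
and the integral of the right side over $t>0$ is $O(k^{-2})$.

Obtain $I_j$ by removing length $jk^{-5/2}$ from each end of $I_0$, and put $\rho_j=\sup_{I_j}\|\eta\|$. Apply Duhamel's formula from the left endpoint of $I_j$ for $|l|>k$, from its right endpoint for $|l|<k$, and from $s$ for $|l|=k$. Summing over $l$ gives
$$
\rho_{j+1}\le C\big(e^{-\sqrt k}+k^{-2}+k^{-1}\big)\rho_j+Ck^{2-r_0}.
$$
After $r_0$ iterations, $\|\eta\|\le Ck^{2-r_0}$ for $|t-s|\le k^{-2}/8$. In particular, $|c|\asymp1$.

*Step 2: Derivatives and patching.* Smoothing on time intervals of length $k^{-4}$ gives a $C^5$ bound for $|t-s|\le k^{-2}/10$. It loses a power of $k$ that does not depend on $r_0$.

Cover the core by $O(k^2)$ such intervals. On overlapping intervals, the constants $c$ have relative difference $O(k^{2-r_0})$. One constant therefore serves the whole core, with a further loss of a fixed power of $k$. Taking $r_0$ large proves the lemma. ∎

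### B.3 High Frequencies Are Visible at One Point

**Lemma B.3.** *Let $J=[t_1,t_2]$. Suppose also that $f=v(0,\cdot)$ is real-valued and $|\dot f|\ge b>0$ on $J$. There are $K_2,C$, and $c_0>0$ depending only on $J$, such that the following holds. If $N(t_2)>K_2$, and $\Sigma\subset J$ meets every closed subinterval of $J$ of length $h$, then*
$$
\|z(t_2)\|\le C\sup_{t\in\Sigma}|z(0,t)|+Ce^{-c_0/h^4}\|z(t_1)\|.
$$
*For $\Sigma=J$, the last term can be omitted.*

*Proof.* Let $t'$ be the midpoint of $J$ and $T=t_2-t'$. Take $K_2>10/T$ large. If $N(t')\ge T/(10h)$, the claim follows from (4) on the two halves of $J$.

Otherwise, $K_2<N<T/(10h)$ on $[t',t_2]$. The sum of $5(h+k^{-2})$ over these levels is less than $T$. So there is a plateau of some level $k>K_2$ and length $5(h+k^{-2})$. Choose $s,t\in\Sigma$ in its second and fourth fifths.

Put $\mathbf Z=ce^{\Theta(0,\cdot)}$, with $c$ from Lemma B.2. By (7), $\mathbf Z(t)=(A+iB)\mathbf Z(s)$, where
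$$
A=1+O(k^{-2}),\qquad B=\frac{f(t)-f(s)}{8k^3}+O\big((t-s)k^{-5}\big).
$$
The leading term of $B$ is a real scalar, and $t-s\ge k^{-2}$. Thus $B$ is invertible, with $|B^{-1}|\le Ck^5$.

The identity $\operatorname{Re}\mathbf Z(t)=A\operatorname{Re}\mathbf Z(s)-B\operatorname{Im}\mathbf Z(s)$ now gives
$$
|c|\le Ck^5\big(|\operatorname{Re}\mathbf Z(s)|+|\operatorname{Re}\mathbf Z(t)|\big).
$$
Absorbing the error of Lemma B.2, we get $\|z(t)\|\le Ck^5\sup_\Sigma|z(0,\cdot)|$.

Finally, apply (4) on the last fifth of the plateau and on the remaining time. This gives $\|z(t_2)\|\le Ce^{-k^2/2}\|z(t)\|$, which absorbs the factor $k^5$. For $\Sigma=J$, let $h\to0$. ∎

## C Proof of Theorem 2.1

**Preliminary of the Proof.** Fix $\epsilon\in\{0,1\}$ and a rational $t_0>0$. A point $(u_0,w_0)\in\mathcal H\times\mathcal H$ determines a solution $U=u+\xi w$ of (1) for $t\ge t_0$, with $u=S(t)u_0$ and $w(t_0)=w_0$. We call it a *hidden pair* if $w(0,\cdot)\equiv0$ and $f=u(0,\cdot)$ is not constant.

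For a hidden pair, put
$$
q=(w_{xxx}+aw_x)(0,\cdot)-\langle U^2\rangle^\flat .
$$
Define six analytic functions of $t>t_0$, with the derivatives of $w$ evaluated at $x=0$:
$$
d_0=\dot q\dot f-q\ddot f,\quad d_1=q,\quad d_2=w_{xt},\quad d_3=w_x,\quad d_4=w_{xx},\quad d_5=w_{xxx}.
$$
Let $\mathcal T_j$ be the Borel set of hidden pairs with $d_l\equiv0$ for all $l<j$. Each pair in $\mathcal T_1$ satisfies $q=\kappa\dot f$ for a constant $\kappa$.

For a pair in $\mathcal T_6$, the derivatives of $w$ of orders $0$ to $3$ vanish at $x=0$ for all $t>t_0$. Differentiating the equation for $w$ shows inductively that all its $x$-derivatives vanish there. By analyticity, $w\equiv0$.

It therefore suffices to control the sets $\mathcal T_j\setminus\mathcal T_{j+1}$. We first construct the probes.

**Lemma C.1.** *Let $u=S(t)u_0$ and $J=[t_1,t_3]\subset(0,\infty)$. There is an infinite-dimensional subspace $\mathcal P\subset\mathcal H$ such that every linearized solution $\delta$ along $u$ with initial value in $\mathcal P$ satisfies*
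$$
|\operatorname{Re}\hat\delta_l(t)-\operatorname{Im}\hat\delta_l(t)|\le\tfrac1{10}\|\delta(t)\|\qquad(l\ge1,\ t\in J). \tag{9}
$$

*Proof.* The space $P_k\mathcal H$ has dimension $2k$. So there is a nonzero linearized solution $\delta^k$ starting in $P_k\mathcal H$ and satisfying the following $2k-1$ linear conditions: $P_{k-1}\delta^k(t_3+1)=0$, and the $k$-th Fourier coefficient of $\delta^k(t_1)$ has equal real and imaginary parts.

For large $k$, Lemma B.1 gives $N\equiv k$ on $[0,t_3+1]$. Apply Lemma B.2 on $[t_1/2,t_3+1]$. After multiplication by a real constant,
$$
e^{\lambda_kt}\delta^k=\operatorname{Re}\big((1+i)e^{ikx}\big)+O(k^{-2})\qquad\text{on }J,
$$
in the Wiener norm.

Consider a finite real combination of the $\delta^k$ with $k\ge k_0$. At each $t\in J$, it equals $\sum\beta_k\operatorname{Re}((1+i)e^{ikx})$ with real $\beta_k$, up to an error at most $Ck_0^{-2}\sum|\beta_k|$. The main term has norm $\sqrt2\sum|\beta_k|$. For large $k_0$, this proves both linear independence and (9). ∎

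Next we show that a probe cannot be extended to a high-frequency variation within $\mathcal T_j$, unless $d_j$ vanishes.

**Proposition C.2.** *Let $U\in\mathcal T_j$ with $0\le j\le5$, and let $J\subset(t_0,\infty)$ be a compact interval on which $\dot f$ and $d_j$ have no zeros. There is $K_3$ such that no solution $z=\delta+\xi\omega$ of (2) with $v=U$ has a plateau in $J$ of level $k>K_3$ on which (9) holds and, at $x=0$:*

- *(a) $\omega=0$;*
- *(b) $\omega_{xxx}+a\omega_x-2\langle Uz\rangle^\flat=\kappa\delta_t$, if $j\ge1$;*
- *(c) $\omega_x=0$, if $j\ge3$;*
- *(d) $\omega_{xx}=0$, if $j=5$.*

*Proof.* Suppose such a plateau exists with $k$ large. We work on its core, at $x=0$, and show that $d_j=O(1/k)$. This contradicts the choice of $J$. Unless stated otherwise, remainders are measured in $C^1$ in time.

*Step 1: The amplitudes.* Take $c$ from Lemma B.2 and write $\mathbf Z=ce^\Theta=Z+\xi Y$. Write also $\Theta=\Theta^0+\xi\Theta^\flat$ and $\Gamma=\dot\Theta^0+\epsilon\dot\Theta^\flat$. Then
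$$
\dot Z=\dot\Theta^0Z,\qquad \dot Y=\Gamma Y+\dot\Theta^\flat Z. \tag{10}
$$
Since $w(0,\cdot)=0$, formulas (7) and (8) give
$$
\Gamma=O(k^{-2}),\qquad \operatorname{Im}\Gamma=\frac{\dot f}{8k^3}+O(k^{-5}),\qquad \dot\Theta^\flat=-\frac q{4k^2}+\frac{\dot\theta_4^\flat}{k^4}+O(k^{-5}). \tag{11}
$$

By (a), $\operatorname{Re}Y=O(k^{-20}|c|)$ in $C^2$. The real part of the second equation in (10) therefore reads
$$
\operatorname{Im}\Gamma\,\operatorname{Im}Y=\operatorname{Re}(\dot\Theta^\flat Z)+O(k^{-20}|c|).
$$
It follows that $|c|\le Ck|Z|$. Normalize $|Z|=1$ at one time. Then $|Z|=1+O(k^{-2})$, $|c|\le Ck$, and
$$
\operatorname{Im}Y=-2k\,\frac q{\dot f}\operatorname{Re}Z+O(k^{-1}). \tag{12}
$$

In the Wiener norm, $e^{\lambda_kt}\delta=\operatorname{Re}(Ze^{ikx})+O(k^{-2})$. So (9) gives $|\operatorname{Re}Z-\operatorname{Im}Z|\le1/4$, and hence
$$
|\operatorname{Re}Z|\ge\tfrac12,\qquad|\operatorname{Im}Z|\ge\tfrac12. \tag{13}
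$$
Finally, Lemma B.2 and repeated integration by parts give $e^{\lambda_kt}\langle Uz\rangle=O(k^{-19})$.

*Step 2: The case $j=0$.* By (10)–(12), $\dot Y=O(k^{-1})$ and $\dot Z=O(k^{-2})$. Differentiating (12) gives the pointwise bound $\frac d{dt}(q/\dot f)=O(k^{-2})$, as required.

*Step 3: The case $j=1$.* Multiply (b) by $e^{\lambda_kt}$. Since $\sigma_3+a\sigma_1=-ik^3+O(k)$, the left side is
$$
k^3\operatorname{Im}Y+O(k^2)=-2\kappa k^4\operatorname{Re}Z+O(k^2).
$$
The right side is $-\kappa k^4\operatorname{Re}Z+O(k^2)$. By (13), $\kappa=O(k^{-2})$, so $d_1=O(k^{-2})$.

*Step 4: Common estimates for $j\ge2$.* Now $q=0$ and $\kappa=0$. Put
$$
s_0=1,\qquad s_1=\sigma_1/\zeta,\qquad s_2=\sigma_2/\zeta^2,\qquad s_3=(\sigma_3+a\sigma_1)/\zeta^3.
$$
Conditions (a)–(d) imply
$$
\operatorname{Re}\big[i^l(s_l\mathbf Z)^\flat\big]=O(k^{-19}). \tag{14}
$$
This holds for $l=0,3$, also for $l=1$ if $j\ge3$, and also for $l=2$ if $j=5$.

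Let $\mu=\max(1,j-2)$. The $x$-derivatives of $w$ of order less than $\mu$ vanish at $x=0$, and so does $\dot\theta_2^\flat=q/4$. Substituting (6) into (5) gives
$$
s_l=1+O(k^{-2}),\qquad s_l^\flat=b_{l\mu}\,\zeta^{-\mu-3}\,\partial_x^\mu w+O(k^{-\mu-4}),
$$
with real constants $b_{l\mu}$. We need $b_{0\mu}=0$ and the following values:
$$
\begin{aligned}
b_{11}&=\tfrac18, & b_{31}&=\tfrac38-\tfrac34=-\tfrac38,\\
b_{12}&=\tfrac1{16}, & b_{32}&=\tfrac3{16}+\tfrac38-\tfrac14=\tfrac5{16},\\
&& b_{23}&=-\tfrac5{16}+\tfrac1{16}=-\tfrac14.
\end{aligned}
$$

We have $(s_l\mathbf Z)^\flat=(1+O(k^{-2}))Y+s_l^\flat Z$. The equations (14) for $l=0,3$ thus form a uniformly invertible real-linear system for $Y$. It follows that $G=k^{\mu+3}Y=O(1)$, and (14) becomes
$$
\operatorname{Re}\Big[i^l\big(G+b_{l\mu}\,i^{-\mu-3}Z\,\partial_x^\mu w\big)\Big]=O(k^{-1}). \tag{15}
$$

*Step 5: The remaining cases.* We use (13) in each case.

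- **$j=2$.** Equation (15) gives $\operatorname{Re}G=O(k^{-1})$ and $\operatorname{Im}G=\frac38w_x\operatorname{Im}Z+O(k^{-1})$. By (10) and (11), $\dot G=\dot\theta_4^\flat Z+O(k^{-1})$, where $\dot\theta_4^\flat$ is real. Taking real parts gives $\dot\theta_4^\flat=O(k^{-1})$ pointwise. Taking imaginary parts then gives $w_{xt}=O(k^{-1})$ pointwise.
- **$j=3$.** For $l=1,3$, we have $\operatorname{Im}G+b_{l1}w_x\operatorname{Im}Z=O(k^{-1})$. Since $b_{11}\ne b_{31}$, we get $w_x=O(k^{-1})$.
- **$j=4$.** For $l=1,3$, we have $\operatorname{Im}G-b_{l2}w_{xx}\operatorname{Re}Z=O(k^{-1})$. Since $b_{12}\ne b_{32}$, we get $w_{xx}=O(k^{-1})$.
- **$j=5$.** For $l=0,2$, we have $\operatorname{Re}G-b_{l3}w_{xxx}\operatorname{Re}Z=O(k^{-1})$. Since $b_{03}\ne b_{23}$, we get $w_{xxx}=O(k^{-1})$. ∎

**Formal Proof of Theorem 2.1.**

*Step 1: A finite-dimensional map.* Fix $U\in\mathcal T_j\setminus\mathcal T_{j+1}$. By analyticity, there are $t_0<t_1<t_2<t_3$ such that $\dot f$ and $d_j$ have no zeros on $J=[t_1,t_3]$.

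Averages of two hidden pairs close to $U$ satisfy the hypotheses of Lemma B.3 on $[t_1,t_2]$, with uniform constants. Fix an integer $K>\max\{K_0,K_2,K_3,1/(t_3-t_2)\}$. For hidden pairs near $U$, consider the quantities
$$
g=\Big(P_KU(t_2),\ P_KU(t_3),\ \frac{q(t_3)}{\dot f(t_3)},\ w_x(0,t_3)\Big).
$$
They define a continuous map into $\mathbb R^{p-1}$, where $p=8K+3$. Choose a $p$-dimensional subspace $E$ of the space $\mathcal P$ from Lemma C.1.

*Step 2: A local inequality.* We claim that there is $\rho>0$ with the following property. Let $U',U''\in\mathcal T_j$ lie within distance $\rho$ of $U$, and put $\phi=u_0'-u_0''$. Then
$$
\operatorname{dist}(\phi,E)\le\rho\|\phi\|_{\mathcal H}\quad\Longrightarrow\quad|g(U')-g(U'')|\ge\rho\|\phi\|_{\mathcal H}. \tag{16}
$$

Otherwise, take counterexamples $U_n',U_n''$ for $\rho=1/n$. Then $\phi_n\ne0$, and along a subsequence $\phi_n/\|\phi_n\|_{\mathcal H}$ converges to a unit vector $\phi\in E$. Put
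$$z_n=(U_n'-U_n'')/\|\phi_n\|_{\mathcal H}.$$
These functions solve (2), with coefficients converging to $U$ in $C^\infty(\mathbb T\times J)$. The failure of (16) gives $P_Kz_n(t_2)\to0$ and $P_Kz_n(t_3)\to0$.

The traces $z_n(0,\cdot)$ are bounded on $J$, because their $\xi$-components vanish and $S(t)$ is locally Lipschitz. If the frequency of $z_n(t_2)$ exceeds $K$, then Lemma B.3 bounds $\|z_n(t_2)\|$. Otherwise $\|z_n(t_2)\|\le2\|P_Kz_n(t_2)\|$. Thus $z_n(t_2)$ is bounded.

By smoothing, a subsequence converges in $C^\infty_{\rm loc}(\mathbb T\times(t_2,t_3])$ to a solution $z=\delta+\xi\omega$ of (2) with $v=U$. Its component $\delta$ is the linearized solution with initial value $\phi$. So $\delta$ is never zero and satisfies (9).

Conditions (a)–(d) are limits of difference quotients of identities that hold on $\mathcal T_j$. For (b), we use $q=\kappa\dot f$ and the fact that the difference quotient of $\kappa$, a coordinate of $g$, tends to zero. For (c), we use that $w_x(0,\cdot)$ is constant on $\mathcal T_3$ and that this constant is a coordinate of $g$.

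Finally, $P_Kz(t_3)=0$ implies $N>K$ on $(t_2,t_3]$. Since $\sum_{k>K}k^{-2}<t_3-t_2$, this interval contains a plateau of some level $k>K$. This contradicts Proposition C.2 and proves (16).

*Step 3: Negligibility.* Let $A$ be the projection onto the coordinate $u_0$ of the part of $\mathcal T_j$ in a small ball around $U$. It is a Souslin set.

Let $E'$ be close to $E$, and choose one hidden pair in this ball above each point of a slice $A\cap(y+E')$. By (16), the slice is a Lipschitz image of a bounded subset of $\mathbb R^{p-1}$. So $A$ is negligible by Lemma A.1.

Countably many such balls cover $\mathcal T_j\setminus\mathcal T_{j+1}$. Take the union over $j$, $\epsilon$ and rational $t_0$. We conclude that the states $u_0$ belonging to a hidden pair with $w\not\equiv0$ form a negligible set.

*Step 4: Constant signals.* If $u(0,\cdot)$ is constant, then $u_0$ is a zero of the smooth function $F(u_0)=u_0(0)-(S(1)u_0)(0)$. Its derivative is
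$$dF(u_0)\phi=\phi(0)-\delta(0,1),$$
where $\delta$ is the linearized solution starting from $\phi$. The energy estimate and smoothing give $|\delta(0,1)|\le C\|\phi\|_{L^2}$. Point evaluation is unbounded in $L^2$, so $dF(u_0)\ne0$.

Locally, the zero set of $F$ therefore meets each line in an open set of directions at most once. It is negligible by Lemma A.1 with $p=1$.

*Step 5: Conclusion.* Let $\mathcal E$ be the union of the sets from Steps 3 and 4, and let $u_0\notin\mathcal E$. Choose a rational $t_0\in I$.

In (i), take $\epsilon=1$ and $w=\tilde u-u$. In (ii), take $\epsilon=0$ and let $w$ be the linearized solution. Continue $w$ to all $t\ge t_0$. By time analyticity, we obtain a hidden pair, so $w(t_0)=0$. Lemma B.1 then shows that $w$ also vanishes at all earlier times where it is defined. ∎

## D Proof of Theorem 2.3

### D.1 The Upper Bound

Since $u_0\notin\mathcal E$, there is $J=[t_1,t_2]\subset(\tau_0,\tau)$ on which $u_t(0,\cdot)$ has no zeros. Put $c=c_0/(\tau-\tau_0)^4$, with $c_0$ from Lemma B.3. By smoothing, it suffices to prove the estimate with $\|u'(t_2)-u''(t_2)\|$ on the left.

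Suppose it fails for all $\rho$ and $C$. Then there are data $u'_{0,n}\to u_0$ and $\|u''_{0,n}\|_{\mathcal H}\le R$, and integers $m_n$, such that $z_n=u_n'-u_n''$ satisfies
$$
\|z_n(t_2)\|>n\Big(\max_{i\le m_n}|z_n(0,s_i)|+e^{-cm_n^4}\|u'_{0,n}-u''_{0,n}\|_{\mathcal H}\Big). \tag{17}
$$
The Lipschitz property of $S(t)$ forces $m_n\to\infty$, and it forces the sampled differences to tend to zero.

Any weak limit of $u''_{0,n}$ therefore has the same signal as $u_0$ on $(\tau_0,\tau)$. By Theorem 2.1(i), it equals $u_0$. Hence $(u_n'+u_n'')/2\to u$ in $C^\infty(\mathbb T\times[t_1,\tau])$.

For large $n$, Lemma B.3 now applies with $h=(\tau-\tau_0)/m_n$. Comparing it with (17) shows that the frequency of $z_n(t_2)$ is at most $K_2$. By (3), the ratio $\|z_n(\tau)\|/\|z_n(t_2)\|$ is bounded below.

By smoothing, a subsequence of $z_n/\|z_n(t_2)\|$ converges on $(t_2,\tau]$ to a nonzero linearized solution along $u$. By (17), this solution vanishes at $x=0$. This contradicts Theorem 2.1(ii). ∎

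### D.2 The Lower Bound

Let the grid have $n$ points. Choose $K_0$ uniformly for solutions on $[0,2\tau]$ that start in the $\rho$-ball around $u_0$, and put $k=nm+K_0$.

Consider the sphere $\{\phi\in P_k\mathcal H:\|\phi\|_{\mathcal H}=\rho\}$, which has dimension $2k-1\ge nm$. Map $\phi$ to the $nm$ samples of $S(t)(u_0+\phi)$. By the Borsuk–Ulam theorem, there is $\phi$ such that $u^\pm=S(t)(u_0\pm\phi)$ have identical samples.

Their difference starts at $2\phi$. It has frequency at most $k$, and $\|\phi\|\ge c\rho k^{-2}$. By (3),
$$
\|u^+(t)-u^-(t)\|\ge ce^{-Cm^4}\qquad(0\le t\le2\tau).
$$
Since $\|\cdot\|\le C\|\cdot\|_{\mathcal H}$, this proves the first inequality. For the second, apply part (i) on the window $[\tau,2\tau]$ with $r=2$, and let the number of samples tend to infinity. ∎

## E Proof of Theorem 2.5

Oddness about a point is preserved by (1), so all states in $\mathcal Z_n$ have zero grid history.

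Conversely, let two distinct solutions $u,\tilde u$ agree on the grid during an open time interval. By analyticity, they agree there for all $t>0$. Put $w=u-\tilde u$ and $v=(u+\tilde u)/2$.

*Step 1: Both solutions decay.* On late time intervals of unit length, $v$ has $C^\infty$ bounds depending only on $a$. By Lemma B.1, the frequency of $w$ is eventually a constant $k$.

Since $w$ vanishes on the grid, $\sum_{l\equiv l_0\ (\mathrm{mod}\ n)}\hat w_l=0$ for every $l_0$. If $2k<n$, these relations give $\|P_kw\|\le\|Q_kw\|$, contrary to the definition of $N$. Thus $k\ge n/2$.

For large $n$, Lemma B.2 applies at all late times. Compare the phases at the zeros $x_j$ and $0$, using (7) and the equality $v=u$ on the grid. This gives
$$
kx_j+\frac{u(x_j,t)-u(0,t)}{8k^3}\in\pi\mathbb Z+O(k^{-5}).
$$
The distance from $kx_j$ to $\pi\mathbb Z$ is either zero or at least $\pi/n\ge\pi/(2k)$. It must therefore be zero, and so $u(x_j,t)-u(0,t)=O(k^{-2})$.

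Since $u$ has mean zero and bounded derivative, $\|u(t)\|_{L^\infty}\le C(a)/n$ for large $t$. By interpolation, $u(t)$ stays in a small neighborhood of $0$ in $\mathcal H$ once $n\ge n_0(a)$.

The equilibrium $0$ is hyperbolic because $a$ is irrational. By the stable manifold theorem [20] and smoothing, $u$ decays exponentially in every $C^r$. The same holds for $\tilde u$.

*Step 2: Leading terms.* Duhamel's formula gives the following fact. If $z_t+\mathcal Lz=O(e^{-\gamma t})$ in $L^2$, then for every $\gamma'<\gamma$,
$$
z=\sum_{\lambda_l<\gamma}e^{-\lambda_lt}(A_l\cos lx+B_l\sin lx)+O(e^{-\gamma't})\qquad\text{in }\mathcal H. \tag{18}
$$
The numbers $\lambda_l$ with $l\ge1$ are distinct, because $a$ is irrational.

For bounded $z$, let $\Lambda(z)$ be the supremum of its exponential decay rates in $\mathcal H$. Suppose that $\Lambda(z)<\infty$ and
$$z_t+\mathcal Lz+(Vz)_x=F,$$
where $V$ decays exponentially and $F$ decays at a rate greater than $\Lambda(z)$. Then (18) applies with some $\gamma>\Lambda(z)$. Hence $\Lambda(z)=\lambda_l$ for some $l$, and $e^{\lambda_lt}z$ converges exponentially fast to a nonzero function $A\cos lx+B\sin lx$. We call $e^{-\lambda_lt}(A\cos lx+B\sin lx)$ the *leading term* of $z$.

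If $F=0$ and $z$ has nonzero initial value, then $\Lambda(z)<\infty$ holds automatically, by (3).

*Step 3: Both solutions are odd.* Write superscripts $e$ and $o$ for even and odd parts. Suppose that $u_0^e\ne0$.

The function $2u^e$ is the difference of the two solutions $u(x,t)$ and $-u(-x,t)$. So $u^e$ has a leading term $Ae^{-\lambda_mt}\cos mx$ with $A\ne0$. Since the signals at $0$ agree, $\tilde u^e$ has the same leading term, and so does $v^e$. Likewise, $w(0,\cdot)=0$ forces the leading term of $w$ to be $Be^{-\lambda_kt}\sin kx$, for some $k\geq1$ and $B\ne0$.

Put $\gamma=\lambda_k+\lambda_m$. This is not an eigenvalue $\lambda_l$. Indeed, irrationality of $a$ would require both $k^2+m^2=l^2$ and $k^4+m^4=l^4$, which is impossible.

The even part of the equation for $w$ is
$$
w^e_t+\mathcal Lw^e+(v^ow^e)_x=-(v^ew^o)_x.
$$
If $\Lambda(w^e)<\gamma$, then $w^e$ has a nonzero cosine as its leading term. This contradicts $w^e(0,\cdot)=0$. Hence $\Lambda(w^e)\ge\gamma$.

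Let $\chi$ solve
$$
(\mathcal L-\gamma)\chi=-AB(\cos mx\,\sin kx)_x=-\frac{AB}2\big[(k+m)\cos(k+m)x+(k-m)\cos(k-m)x\big].
$$
Applying (18) to $w^e-e^{-\gamma t}\chi$ gives $e^{\gamma t}w^e\to\chi$. Therefore $\chi(0)=0$.

On the other hand, with $D=2k^2+2m^2-a$, we have $\lambda_{k\pm m}-\gamma=\pm2km(D\pm3km)$. Thus
$$
\chi(0)=-\frac{AB}{4km}\Big(\frac{k+m}{D+3km}-\frac{k-m}{D-3km}\Big)=-\frac{AB\,(2m^2-k^2-a)}{2k\,(D^2-9k^2m^2)}.
$$
This is nonzero because $a$ is irrational, a contradiction.

So $u_0$ is odd about $0$. By translation invariance, it is odd about every grid point. The same holds for $\tilde u_0$, so both states belong to $\mathcal Z_n$. ∎
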